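# The Limits of VISTA: Round Complexity of Learning in the High-Dimensional Two-Node Game of Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

VISTA trains a model with untrusted workers by accepting their gradient reports only when they agree within an adaptive threshold. Against a rational, myopic adversary it reaches squared gradient norm $O(\ln T/\sqrt T)$ in $T$ rounds, provided that accepted estimates are unbiased. We determine how far this can be improved in the game used in its vector experiments: one honest node, one adversarial node, averaged reports, and honest noise uniform in a ball of radius $\Delta$. We consider smooth nonconvex losses and all algorithms that observe accepted estimates, exact loss values and exact gradient norms. We assume that the dimension satisfies $d\gtrsim K_\epsilon\ln K_\epsilon$, where $K_\epsilon\gg1$ is the number of steps that exact gradient descent needs to reach gradient norm $\epsilon$.

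First, myopia does not imply unbiasedness, and no such algorithm can overcome the bias. For every adversarial utility, an exact myopic best response forces $\Theta(dK_\epsilon)$ rounds once $\epsilon$ is a fixed fraction below $\Delta/2$. This is the cost of ignoring the workers and using finite differences. For the utility $\ln\mathsf{MSE}+(\kappa/\sqrt d)\ln\mathsf{PA}$ with fixed $\kappa\le1$, the complexity jumps from $\Theta(K_\epsilon)$ to $\Theta(dK_\epsilon)$ at exactly $\epsilon=\sqrt3\Delta/2$.

Second, when unbiasedness is assumed, we find the minimax number of rounds for every utility. When the dimension is large enough that finite differences do not help, a constant threshold attains it. For the logarithmic utility and small $\epsilon$, VISTA with a fixed hyperparameter can be slower by a factor exponential in $\kappa^{-2}$.

## 1 Introduction

Suppose that a data collector (DC) wants to minimize a loss and must buy its gradients from workers, without an honest majority. It asks each worker for the same gradient and pays only if the reports are close to each other. An adversary that values both payment and damage then limits its own noise. This interaction is the game of coding [2, 3].

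Akbari Nodehi, Moradi, Mohajer and Maddah-Ali [1] brought this game to iterative optimization. A threshold $\eta$ induces an acceptance probability $p_\eta$ and a mean squared error $\sigma_\eta^2$. Their algorithm, VISTA, adjusts $\eta$ so that the error tracks the squared gradient norm. Its $O(\ln T/\sqrt T)$ guarantee depends on the dimension only through these equilibrium quantities.

Two positions underlie that work. One is that accepted estimates may be taken to be unbiased, since a persistent bias would require a non-myopic adversary [1, Remark 1]. The other is that a constant threshold is inadequate. Testing either requires a lower bound, and [1] gives none.

> **Question.** How many rounds does the best DC need when the adversary plays an exact myopic best response in every round?

The standard lower bounds for stochastic optimization do not answer this question, because they design the noise together with the loss. Here the honest noise is prescribed, and incentives determine the magnitude of the adversarial noise.

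We answer the question for the two-node game with uniform honest noise, in high dimension, for DCs that learn from accepted estimates. We make three contributions.

**1. An accuracy barrier against myopic adversaries.** The adversary's utility does not depend on the direction of its noise. It can therefore cancel the informative part of a small gradient at no cost. Below an explicit accuracy, the reports then improve on finite differences by at most a constant factor (Theorem 1). For the logarithmic utility with weight $\kappa/\sqrt d$, the critical accuracy is $\sqrt3\Delta/2$ (Theorem 4).

**2. The optimal rate under unbiasedness.** With the assumption of [1] in force, the equilibrium curve matters only through $\inf_\eta(\epsilon^2+\sigma_\eta^2)/p_\eta$ (Theorem 2). In sufficiently high dimension, the logarithm in VISTA's rate can be removed and the exponent $1/2$ cannot be improved. Adapting the threshold then gains at most a constant factor in the worst case.

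**3. An exponential gap for variance matching.** When the gradient is small, VISTA selects the strictest threshold. For the logarithmic utility, this can cost exponentially more in $\kappa^{-2}$ than a suitable constant threshold (Theorem 5).

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $P_S$ is the orthogonal projection onto $S$. The letters $c,C$ denote positive constants that may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

## 2 Problem Formulation

The loss $L:\mathbb R^d\to\mathbb R$ is $\ell$-smooth and satisfies $L(\mathbf 0)-\inf L\le D$. For a target accuracy $\epsilon$, put $K_\epsilon=\ell D/\epsilon^2$.

In each round, the DC announces a model $\mathbf W$ and a threshold $\eta\in[2,\eta_{\max}]$. The two nodes report $\nabla L(\mathbf W)+\mathbf N_h$ and $\nabla L(\mathbf W)+\mathbf N_a$. The honest noise $\mathbf N_h$ is uniform in the ball of radius $\Delta$, and is independent of $\mathbf N_a$ and of the past. As in [3], the acceptance event and the estimate are

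$$
\mathcal A=\{\|\mathbf N_a-\mathbf N_h\|\le\eta\Delta\},\qquad
\widehat{\mathbf G}=\nabla L(\mathbf W)+\tfrac12(\mathbf N_h+\mathbf N_a).
$$

Let $\mathsf{PA}=\Pr(\mathcal A)$ and $\mathsf{MSE}=\mathbb E[\|\widehat{\mathbf G}-\nabla L(\mathbf W)\|^2\mid\mathcal A]$. The adversary chooses the law of $\mathbf N_a$ to maximize a utility $Q_{\rm AD}(\mathsf{MSE},\mathsf{PA})$ that is strictly increasing in both arguments.

Following [1], we take as given a best response for each $\eta$, with values $p_\eta>0$ and $\sigma_\eta^2$. Let $Z_\eta$ be the norm of its noise, and define

$$
z_*=\inf_\eta\operatorname{ess\,inf}Z_\eta,\qquad
V_\epsilon=\inf_\eta\frac{\epsilon^2+\sigma_\eta^2}{p_\eta}.
$$

Lemma 1 in Appendix A shows that $z_*\ge\Delta$ for every utility.

Since $\mathbf N_h$ is rotation invariant, $\mathsf{PA}$ and $\mathsf{MSE}$ depend only on the law of $\|\mathbf N_a\|$. Hence **every noise whose norm is distributed as $Z_\eta$ is an exact best response**, with the same $p_\eta$ and $\sigma_\eta^2$.

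A *tie-breaking rule* selects one such noise law for each $(\mathbf W,\eta)$. It may depend on the loss, which the workers hold, but it has no memory. A rule is *unbiased* if $\mathbb E[\widehat{\mathbf G}\mid\mathcal A]=\nabla L(\mathbf W)$ always holds. One unbiased rule is the *isotropic rule* $\mathbf N_a=Z_\eta\boldsymbol\Theta$, where $\boldsymbol\Theta$ is an independent uniform unit vector.

The DC knows all parameters of the game and may use any measurable randomized strategy. In each round it proceeds as follows.

1. It names any model $\mathbf W$ and is told $L(\mathbf W)$ and $\|\nabla L(\mathbf W)\|$ exactly.
2. It chooses $\eta$.
3. It learns whether the round is accepted, and receives $\widehat{\mathbf G}$ if so.

This class contains VISTA, including the version with a gradient-norm oracle analyzed in [1]. A DC is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\nabla L(\widehat{\mathbf W})\|^2\le\epsilon^2$ for every admissible loss. Let $T_{\rm all}(\epsilon)$ be the least number of rounds in which some DC is $\epsilon$-accurate against all tie-breaking rules. Define $T_{\rm unb}(\epsilon)$ in the same way for unbiased rules.

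**Remark 1.** The adversary's utility is defined through the accepted average, so we study DCs that train on that average. Theorem 3 also lets the DC consult all raw reports when choosing thresholds and step sizes. DCs that use individual or rejected reports as update directions are outside our results.

## 3 Main Results

The first two theorems assume

$$
K_\epsilon\ge C,\qquad d\ge CK_\epsilon\ln K_\epsilon, \tag{1}
$$

for a sufficiently large constant $C$.

**Theorem 1.** *Fix $\delta\in(0,1)$. For every utility, if (1) holds and $\epsilon\le(1-\delta)z_*/2$, then*

$$
T_{\rm all}(\epsilon)\asymp dK_\epsilon .
$$

*All constants depend only on $\delta$. In particular, the conclusion holds for $\epsilon\le(1-\delta)\Delta/2$.*

**Remark 2.** The convergence theorem of [1] assumes unbiasedness and is not contradicted. Theorem 1 shows that myopia cannot replace that assumption. A symmetric best response exists, but the adversary loses nothing by choosing a biased one.

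**Theorem 2.** *For every utility, if (1) holds, then*

$$
T_{\rm unb}(\epsilon)\asymp K_\epsilon\min\Big\{d,\ \frac{V_\epsilon}{\epsilon^2}\Big\},
$$

*with absolute constants. The lower bound holds for the isotropic rule alone. If also $d\ge V_\epsilon/\epsilon^2$, the optimal order $\ell DV_\epsilon/\epsilon^4$ is attained by SGD with a constant threshold and a constant learning rate, using neither loss values nor gradient norms.*

**Remark 3.** For $\epsilon\le\Delta$, Lemma 1 gives $V_\epsilon\asymp\inf_\eta\sigma_\eta^2/p_\eta$. One threshold therefore serves for all these accuracies. This is a worst-case statement, and adaptation may still help on particular losses, as it does in the experiments of [1].

The formulation in [1] permits thresholds and learning rates that depend on the entire history of reports. To cover these, call a DC a *span DC* if it may see all reports, and even the loss, but its models and output lie in the linear span of the estimates accepted so far. Every scheme $\mathbf W_t=\mathbf W_{t-1}-\mathbb 1\{\mathcal A_t\}B_t\widehat{\mathbf G}_t$ started at $\mathbf 0$ is a span DC.

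**Theorem 3.** *Fix $\delta\in(0,1)$. There are $c,C$, depending only on $\delta$, such that the following hold for every utility when $K_\epsilon\ge C$, $T\ge1$ and $d\ge CK_\epsilon^2T$.*

1. *If $\epsilon\le(1-\delta)z_*/2$, no span DC is $\epsilon$-accurate in $T$ rounds against all tie-breaking rules.*
2. *If $T\le c\,\ell DV_\epsilon/\epsilon^4$, no span DC is $\epsilon$-accurate in $T$ rounds against the isotropic rule.*

All three lower bounds also hold for the criterion $\min_t\mathbb E\|\nabla L(\mathbf W_t)\|^2$ used in [1].

The proofs are in Appendices A–C, and we describe their main step here. The hard loss hides about $K_\epsilon$ orthonormal directions $\mathbf u_1,\mathbf u_2,\ldots$. The direction $\mathbf u_{k+1}$ stays invisible until the DC finds a vector with constant correlation with $\mathbf u_k$. Until then, the unknown part of the gradient is a multiple of $\mathbf u_k$ whose length is at most slightly more than $\epsilon$.

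We measure progress by $\|P_S\mathbf u_k\|^2$, where $S$ is spanned by the earlier directions and the vectors seen during stage $k$. In expectation, one round increases this quantity by

$$
O\Big(\frac{p_\eta\,\epsilon^2}{\epsilon^2+\sigma_\eta^2}+\frac1d\Big)
$$

under the isotropic rule. If $Z_\eta$ exceeds twice the length of the unknown part, the adversary can subtract that part from the average and spend the rest of its radius on a random direction. The expected increase then falls to $O(1/d)$.

## 4 The Logarithmic Utility

The experiments in [1] use the utility $\ln\mathsf{MSE}+\lambda\ln\mathsf{PA}$. Their dimensions range from $1$ to about $10^7$, while $\lambda\sqrt d$ stays between $0.03$ and $0.1$. We therefore take

$$
\lambda=\kappa/\sqrt d,\qquad 0<\kappa\le1. \tag{2}
$$

**Theorem 4.** *Use the utility (2), and fix $\delta\in(0,1)$. If (1) holds, then*

$$
T_{\rm all}(\epsilon)\asymp
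\begin{cases}
K_\epsilon,&\epsilon\ge(1+\delta)\frac{\sqrt3}{2}\Delta,\\[2pt]
dK_\epsilon,&\epsilon\le(1-\delta)\frac{\sqrt3}{2}\Delta.
\end{cases}
$$

*All constants depend only on $\kappa$ and $\delta$.*

For fixed $\kappa$, the acceptance probabilities stay bounded away from zero as $d$ grows (Lemma 4). With unbiasedness, the bound of [1] thus tends to zero uniformly over large $d$. Without it, guarantees uniform in $d$ stop at squared gradient norm $3\Delta^2/4$.

Next, consider the version of VISTA analyzed in [1], with hyperparameter $c_{\mathsf V}$ and initial learning rate $b_0\le1/(\ell(1+c_{\mathsf V}))$. It sets $\eta=2$ whenever $c_{\mathsf V}\|\nabla L(\mathbf W)\|^2\le\sigma_2^2$. If this happens in every round, its $j$-th accepted update has learning rate $b_0/\sqrt j$.

**Theorem 5.** *Use the utility (2). Suppose that $\eta_{\max}\ge2/\kappa$, $\ell D\ge\Delta^2$,*

$$
\epsilon^2\le\frac{\Delta^2}{128(1+c_{\mathsf V})},\qquad d\ge\max\{196,\ \kappa^{-2},\ \Delta^2/\epsilon^2\}.
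$$

*Then, with absolute constants:*

1. *$V_\epsilon\asymp\Delta^2/\kappa^2$, and SGD with the constant threshold $2/\kappa$ is $\epsilon$-accurate against every unbiased rule in $C\kappa^{-2}\,\ell D\Delta^2/\epsilon^4$ rounds.*
2. *Against the isotropic rule, there is a loss on which VISTA needs at least $c\,e^{c/\kappa^2}\,\ell D\Delta^2/\epsilon^4$ rounds to reach $\mathbb E\|\nabla L(\mathbf W_t)\|^2\le\epsilon^2$.*

The condition on $\epsilon$ covers every fixed $c_{\mathsf V}$ at small accuracies. It does not cover tuning $c_{\mathsf V}$ to be of order $\Delta^2/\epsilon^2$ or larger. Both theorems are proved in Appendix D. We have not optimized the constants and draw no numerical conclusion about the experiments of [1].

## 5 Related Works

The game of coding is surveyed in [2]. Its two-node vector version is solved in [3] through a reduction to the norm of the adversarial noise, and computation-dependent noise is studied in [4]. In a single round judged by $\mathsf{MSE}$ and $\mathsf{PA}$, the direction of the noise matters to neither player. Theorems 1 and 4 quantify how much it matters to a DC that learns over many rounds.

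Our hard loss follows the robust zero-chain method of Carmon et al. [5], with random rotations as in Woodworth and Srebro [6]. Arjevani et al. [7] prove the $\Omega(\epsilon^{-4})$ bound for bounded-variance oracles, and they also use smooth indicators to locate the front of a chain. Their noise is tailored to the next hidden direction and is not an equilibrium of this game. Drori and Shamir [8] prove lower bounds for SGD-type methods, including one with Gaussian noise. Shyam and Bullins [9] prove lower bounds for biased oracles, where the oracle is again part of the construction.

Xia and Yuan [10] prove an $\Omega(dK_\epsilon)$ bound for randomized algorithms with exact function values, in the dimension range (1). The case of Theorem 1 in which the DC uses only loss values is thus theirs. We show that this bound survives the addition of exact gradient norms and of the accepted estimates of the game, and we identify the accuracy at which it stops holding for the logarithmic utility.

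Our upper bounds are the standard analyses of SGD [11] and biased SGD [12], with rejections accounted for as in [1]. Choosing an oracle by its cost and variance appears in [13]. The ability of one unconstrained worker to control an average is a basic observation in Byzantine learning [14]. Our cancelling rule does so while remaining an exact best response.

## 6 Conclusion

We determined the round complexity of learning from accepted estimates in the high-dimensional two-node game. Under unbiasedness, it is governed by the least mean squared error per unit of acceptance probability. Without unbiasedness, a myopic adversary imposes a cost linear in the dimension below a fixed accuracy. Games with more nodes, other estimators, and the limit $\epsilon\to0$ in fixed dimension are not covered.

## Appendix A: Best Responses and Upper Bounds

We use the cap bound [15, Lemma 2.2]: a uniform unit vector $\boldsymbol\Theta\in\mathbb R^n$ and a fixed unit vector $\mathbf v$ satisfy

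$$
\Pr(\langle\boldsymbol\Theta,\mathbf v\rangle\ge y)\le e^{-ny^2/2}\qquad(y\ge0). \tag{3}
$$

**Lemma 1.** *For every utility and every tie-breaking rule, $(\eta-1)\Delta\le Z_\eta\le(\eta+1)\Delta$ almost surely, and*

$$
\Pr\big(\|\widehat{\mathbf G}-\nabla L(\mathbf W)\|<\eta\Delta/8\ \big|\ \mathcal A\big)\le4/d.
$$

*For $d\ge8$, we have $\eta^2\Delta^2/128\le\sigma_\eta^2\le\eta^2\Delta^2$.*

*Proof.* Take $\Delta=1$. A radius $z\le\eta-1$ is always accepted and gives mean squared error $(z^2+\mathbb E\|\mathbf N_h\|^2)/4$. Moving mass from smaller radii to $\eta-1$ raises $\mathsf{MSE}$ and preserves $\mathsf{PA}$. A radius above $\eta+1$ is never accepted, so conditioning such radii away raises $\mathsf{PA}$ and preserves $\mathsf{MSE}$. This proves the first claim. It also bounds the error by $(\eta+2)/2\le\eta$.

Let $\zeta$ be the cosine of the angle between $\mathbf N_a$ and $\mathbf N_h$. Given $\mathbf N_a$ and $\|\mathbf N_h\|$, acceptance is the event that $\zeta$ is at least some level. Hence

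$$
\Pr(\zeta<-\tfrac12\mid\mathcal A)\le\Pr(\zeta<-\tfrac12)\le4\,\mathbb E\zeta^2=4/d.
$$

If $\zeta\ge-1/2$, then $\|\mathbf N_a+\mathbf N_h\|\ge\eta-3/2\ge\eta/4$. The remaining claims follow. ∎

**SGD under unbiased rules.** Use a constant threshold $\eta$ and a constant learning rate $b\le1/\ell$. Output one of the $T$ announced models, chosen uniformly. Write $\mathbf g=\nabla L(\mathbf W)$. By the descent lemma, the expected change of the loss in a round is at most $-\frac{bp_\eta}{2}(\|\mathbf g\|^2-\ell b\sigma_\eta^2)$. Summing gives

$$
\mathbb E\|\nabla L(\widehat{\mathbf W})\|^2\le\frac{2D}{bp_\eta T}+\ell b\sigma_\eta^2 .
$$

With $b=\epsilon^2/(2\ell(\epsilon^2+\sigma_\eta^2))$, this is at most $\epsilon^2$ once

$$
T\ge\frac{8\ell D(\epsilon^2+\sigma_\eta^2)}{p_\eta\,\epsilon^4}. \tag{4}
$$

**SGD under biased rules.** Suppose instead that $\|\mathbb E[\widehat{\mathbf G}\mid\mathcal A]-\mathbf g\|\le\beta$. Then

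$$
\langle\mathbf g,\mathbb E[\widehat{\mathbf G}\mid\mathcal A]\rangle\ge\tfrac12(\|\mathbf g\|^2-\beta^2),\qquad
\mathbb E[\|\widehat{\mathbf G}\|^2\mid\mathcal A]\le2\|\mathbf g\|^2+2\sigma_\eta^2.
$$

The same summation gives

$$
(1-2\ell b)\,\mathbb E\|\nabla L(\widehat{\mathbf W})\|^2\le\beta^2+2\ell b\sigma_\eta^2+\frac{2D}{bp_\eta T}. \tag{5}
$$

**Finite differences.** In $d+1$ rounds, exact loss values give a vector $\tilde{\mathbf g}$ within $\epsilon/4$ of the gradient. Stop if $\|\tilde{\mathbf g}\|\le3\epsilon/4$. Otherwise, the step $-\tilde{\mathbf g}/\ell$ lowers the loss by at least $3\epsilon^2/(32\ell)$. Thus $O(dK_\epsilon)$ rounds suffice against every rule. Together with (4), this proves the upper bounds in Theorems 1 and 2.

## Appendix B: The Hard Loss

Fix $\delta\in(0,1)$ and put $\tau=\delta/6$. Constants in Appendices B and C depend only on $\delta$. Fix two $C^\infty$ functions:

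- $\psi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$;
- $v$, with $v(y)=y$ for $|y|\le1$, $v(y)=0$ for $|y|\ge2$, and $|v(y)|\le|y|$.

For a large constant $m$, chosen below, fix two more:

- $\phi$, with $\phi(y)=y$ for $|y|\le2$, $\phi(y)=0$ for $|y|\ge m$, $|\phi|\le3$, and $-\tau\le\phi'\le1$;
- $s:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,m]$ and to $0$ on $[3m,\infty)$, with $|s'|\le1/m$.

Set $\mu=\tau/(3m)$, $r=4/\mu$ and $\theta=1/(1+2r^2)$. Let $\mathbf u_1,\ldots,\mathbf u_K$ be orthonormal, and write $y_j=\langle\mathbf u_j,\mathbf x\rangle$. Let $Q_k$ project onto the orthogonal complement of $\mathbf u_1,\ldots,\mathbf u_k$. Define

$$
\mathbf q(\mathbf x)=\mathbf x-\sum_{i=1}^K\big(y_i-v(y_i)\big)\mathbf u_i,\qquad
\psi_j(\mathbf x)=\psi\Big(\frac{\|\mathbf q(\mathbf x)\|^2}{r^2}+\sum_{i<j}s(y_i)^2\Big), \tag{6}
$$

$$
f(\mathbf x)=\sum_{j=1}^K\Big(y_j-\big(1-\psi_j(\mathbf x)\big)\phi(y_j)\Big),\qquad
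F(\mathbf x)=\frac\mu2\|\mathbf x\|^2-\chi(\mathbf x)f(\mathbf x). \tag{7}
$$

Here $\chi(\mathbf x)=\psi(\|\mathbf x\|^2/R^2)$, with $R\asymp\sqrt K$ chosen below.

The term $\phi(y_j)$ masks the slope along $\mathbf u_j$ near $y_j=0$. The *gate* $\psi_j$ lifts this mask only when all earlier coordinates are large and the residual $\mathbf q$ is short. The remaining slope is

$$
a_j(\mathbf x)=1-\big(1-\psi_j(\mathbf x)\big)\phi'(y_j)\in[0,1+\tau].
$$

Put $\mathbf e(\mathbf x)=-\chi(\mathbf x)a_j(\mathbf x)\mathbf u_j$ for the largest $j$ with $a_j(\mathbf x)\ne0$, and $\mathbf e(\mathbf x)=\mathbf 0$ if there is none. This is the vector that the adversary will cancel. Its norm is at most $1+\tau$.

**Lemma 2.** *The parameters $m$ and $R$ can be chosen so that, for a constant $\ell_0\ge1$:*

1. *$F$ is $\ell_0$-smooth and $F(\mathbf 0)-\inf F\le2K/\mu$;*
2. *$\|\nabla F(\mathbf x)\|\ge1-2\tau$ whenever $\|\mathbf x\|\ge R/2$ or $y_K<3m$.*

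*Proof.* Near any point, at most one term of $\sum_j\psi_j\phi(y_j)$ is nonzero. To see this, let $j$ be the first index with $y_j\le m$. Earlier terms vanish nearby because $y_i>m$, and later terms vanish nearby because $s(y_j)=1$. If there is no such $j$, all terms vanish nearby.

Where $\nabla\psi_j\ne\mathbf 0$, we have $\|\mathbf q\|\le r$ and $\sum_{i<j}s(y_i)^2\le1$. So $\|\nabla\psi_j\|$ is at most an absolute constant times $1/r+1/m\le2/m$. Choose $m$ large enough that $\phi$ exists and this bound is at most $\tau/3$. Then

$$
\nabla f=\sum_j a_j\mathbf u_j+\mathbf n,\qquad\|\mathbf n\|\le\tau. \tag{8}
$$

In particular, $\|\nabla f\|\le2\sqrt K$ and $|f(\mathbf x)|\le2\sqrt K\|\mathbf x\|$. This gives $F\ge-2K/\mu$, while $F(\mathbf 0)=0$.

The map $\mathbf x\mapsto(\mathbf q/r,s(y_1),\ldots,s(y_{j-1}))$ acts coordinatewise in an orthonormal basis. Its first two derivatives therefore have operator norms bounded independently of $K$ and $d$. The same holds for $\mathbf p\mapsto\psi(\|\mathbf p\|^2)$, and hence for $\psi_j\phi(y_j)$. The rest of $f$ is the separable sum $\sum_j(y_j-\phi(y_j))$. Thus $\|\nabla^2f\|\le C$.

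The function $\chi$ is supported in the ball of radius $R$, and its first two derivatives are $O(1/R)$ and $O(1/R^2)$. Hence $\|\nabla(\chi f)\|\le C_1\sqrt K$, with $C_1$ independent of $R$. Choose $R=2(C_1+1)\sqrt K/\mu$. Then $\|\nabla^2(\chi f)\|\le C+C\sqrt K/R$, which completes part 1. For part 2 there are two cases.

**Case 1 ($\|\mathbf x\|\ge R/2$).** Here $\|\nabla F\|\ge\mu R/2-C_1\sqrt K\ge1$.

**Case 2 ($\|\mathbf x\|<R/2$ and $y_K<3m$).** Here $\nabla F=\mu\mathbf x-\nabla f$. Suppose that $\|\nabla F\|<1-2\tau$. Let $P$ project onto the orthogonal complement of $\{\mathbf u_i:|y_i|>2\}$. If $|y_j|\le2$, then $a_j=\psi_j$, and only the first such index can have $\psi_j\ne0$. Therefore

$$
\|\mathbf q\|\overset{(a)}\le\|P\mathbf x\|\overset{(b)}\le\frac{(1-2\tau)+1+\tau}{\mu}\le\frac r2,
$$

where (a) uses the properties of $v$, and (b) applies $P$ to $\mu\mathbf x=\nabla F+\nabla f$ and uses (8).

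Now let $j$ be the first index with $y_j<3m$. Then $\psi_j=1$, so $a_j=1$. This gives $\langle\mathbf u_j,\nabla F\rangle\le3m\mu-1+\tau=-(1-2\tau)$, a contradiction. ∎

For $k<K$, define the truncations $F_k$ and $\mathbf e_k$ by the same formulas and the same $R$, with two changes. The sum defining $\mathbf q$ runs over $i<k$, and only the indices $j\le k$ are used in $f$ and $\mathbf e$.

Then $F_k$ is a fixed smooth function of $(\|\mathbf x\|^2,y_1,\ldots,y_k)$, and its gates do not involve the argument $y_k$. Consequently,

$$
\nabla F_k=\mathbf h-\chi a_k\mathbf u_k,\qquad
\mathbf h,\ \nabla F_k-\mathbf e_k\in\operatorname{span}(\mathbf x,\mathbf u_1,\ldots,\mathbf u_{k-1}), \tag{9}
$$

where $\mathbf h$ and the coefficients $a_j$ of $F_k$ depend on $\mathbf u_k$ only through $y_k$.

**Lemma 3.** *Suppose that $\|\mathbf x\|\ge R$, or that*

$$
y_k^2\le\theta\|Q_{k-1}\mathbf x\|^2\quad\text{and}\quad|y_j|<1\ \text{ for all }j>k. \tag{10}
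$$

*Then $F=F_k$ near $\mathbf x$, and $\mathbf e(\mathbf x)=\mathbf e_k(\mathbf x)$.*

*Proof.* If $\|\mathbf x\|\ge R$, then $\chi$ vanishes nearby. Otherwise, (10) gives $y_k^2\le\|Q_k\mathbf x\|^2/(2r^2)$.

If $\|Q_k\mathbf x\|>r$, both versions of $\mathbf q$ have norm above $r$, so all gates vanish nearby. If $\|Q_k\mathbf x\|\le r$, then $|y_k|<1$. The two versions of $\mathbf q$ then agree nearby, and $s(y_k)=1$.

In both cases, the gates with $j\le k$ agree near $\mathbf x$ and the gates with $j>k$ vanish near $\mathbf x$. Since $|y_j|<1$ for $j>k$, the corresponding terms of $f$ and coefficients $a_j$ vanish as well. ∎

## Appendix C: Proof of Theorems 1–3

For Theorem 2, take $\delta=1/2$. Put $\alpha=\epsilon/(1-3\tau)\le2\epsilon$ and

$$
L(\mathbf w)=\frac{\alpha^2\ell_0}{\ell}F(\mathbf x),\qquad
\mathbf x=\frac{\ell\,\mathbf w}{\alpha\ell_0},\qquad
K=\Big\lfloor\frac{\mu\ell D}{2\alpha^2\ell_0}\Big\rfloor .
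$$

By Lemma 2, this loss is admissible, and $\nabla L(\mathbf w)=\alpha\nabla F(\mathbf x)$. For large $K_\epsilon$, we have $K\ge2$ and $K\asymp K_\epsilon$. We identify a model with its rescaling $\mathbf x$, and count the output as one more model.

Besides the isotropic rule, we use the **cancelling rule**

$$
\mathbf N_a=-2\alpha\,\mathbf e(\mathbf x)+\rho\,\boldsymbol\Theta,\qquad\text{where $\rho>0$ is chosen so that }\|\mathbf N_a\|=Z_\eta. \tag{11}
$$

If $\epsilon\le(1-\delta)z_*/2$, then

$$
2\alpha\|\mathbf e\|\le\frac{(1-6\tau)(1+\tau)}{1-3\tau}\,z_*<z_* .
$$

The ray in (11) thus starts inside the sphere of radius $Z_\eta$ and meets it exactly once. So (11) is a valid tie-breaking rule.

Set $\Lambda=\epsilon^2/V_\epsilon$ for the isotropic rule, and $\Lambda=0$ for the cancelling rule. We prove the following.

**Claim.** *If $T\le cK/(\Lambda+1/d)$, there is a frame $(\mathbf u_j)$ for which, with probability at least $1-\tau$, every model has $\|\nabla F\|\ge1-2\tau$.*

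The claim implies the lower bounds. Indeed, every model then has $\mathbb E\|\nabla L\|^2\ge(1-\tau)(1-2\tau)^2\alpha^2>\epsilon^2$.

### C.1 A reference experiment

Draw the frame uniformly at random. Extend the DC's strategy arbitrarily to histories that no admissible loss produces.

The experiment keeps a stage $k$, a subspace $S$ and a counter $n$. It starts in stage $1$. Stage $k$ begins with $S=\operatorname{span}(\mathbf u_1,\ldots,\mathbf u_{k-1})$ and $n=0$. To *insert* a vector is to add it to the span $S$ and increase $n$ by one. The next stage begins as soon as an insertion makes

$$
\Phi=\|P_S\mathbf u_k\|^2+n/d
$$

exceed $\theta$. The experiment halts if it reaches stage $K$.

When the DC names a model, insert it. If the stage changes, insert it again, and repeat until the stage does not change. The model is then *answered in stage $k$*: the round is played with $F_k$ and $\mathbf e_k$ in place of $F$ and $\mathbf e$. If the round is accepted, insert the estimate.

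Before any insertion, $\dim S\le K+\theta d\le d/2-3$, by (1). For an answered model, $Q_{k-1}\mathbf x\in S$, and so

$$
y_k^2=\langle P_S\mathbf u_k,Q_{k-1}\mathbf x\rangle^2\le\theta\|Q_{k-1}\mathbf x\|^2. \tag{12}
$$

### C.2 Symmetry

At any moment, let $\mathcal G$ record the DC's seed and observations, the vectors $\mathbf u_1,\ldots,\mathbf u_{k-1}$, and all values of $(k,S,n,P_S\mathbf u_k)$ so far. Let $\mathcal O_S$ be the group of orthogonal maps that fix $S$ pointwise. We show by induction that *given $\mathcal G$, the law of $\mathbf u_k$ is $\mathcal O_S$-invariant.*

This holds when a stage begins, because earlier stages never use $\mathbf u_k$.

A model is $\mathcal G$-measurable. Inserting it replaces $\mathcal O_S$ by a subgroup $\mathcal O_{S'}$ and reveals $P_{S'}\mathbf u_k$, which that subgroup leaves unchanged. Invariance is preserved. Afterwards $y_k$ is $\mathcal G$-measurable. By (9), so are $F_k(\mathbf x)$, $\mathbf h$, the coefficients $a_j$, and $\|\nabla F_k(\mathbf x)\|$. The two exact scalars therefore add nothing to $\mathcal G$.

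Next, apply a map in $\mathcal O_S$ simultaneously to $(\mathbf u_k,\mathbf N_h,\boldsymbol\Theta)$. This preserves their conditional law. Under either rule, it also preserves acceptance and applies the same map to $\widehat{\mathbf G}$. So $(\mathbf u_k,\widehat{\mathbf G})$ is jointly invariant given $\mathcal G$ and the acceptance indicator.

It follows that, given $\widehat{\mathbf G}$ as well, $\mathbf u_k$ is invariant under the stabilizer of $\widehat{\mathbf G}$. To check this, apply an independent Haar element of $\mathcal O_S$ to the pair. Given the pair and the image of $\widehat{\mathbf G}$, that element is uniform on a coset of the stabilizer of the image.

The stabilizer is $\mathcal O_{S'}$ for $S'=S+\mathbb R\widehat{\mathbf G}$. Revealing $P_{S'}\mathbf u_k$ again preserves invariance, which completes the induction.

### C.3 Progress in one round

Call the increase of $\|P_S\mathbf u_k\|^2$ at an insertion its *gain*. A rejected round has no estimate, and we count that gain as zero.

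**Models.** By C.2, the expected gain of a model is at most $1/(d-\dim S)\le2/d$.

The next two bounds use only the fresh noise. They hold conditionally on the frame and the entire past.

**Estimates under the cancelling rule.** By (9) and (11),

$$
\widehat{\mathbf G}=\alpha(\nabla F_k-\mathbf e_k)+\tfrac12(\mathbf N_h+\rho\boldsymbol\Theta)\in S+\operatorname{span}(\mathbf N_h,\boldsymbol\Theta).
$$

We do not condition on acceptance here. The projections of $\mathbf N_h$ and $\boldsymbol\Theta$ span a uniformly random plane in $S^\perp$. Whether or not the round is accepted, the gain is at most the squared projection of $\mathbf u_k$ onto that plane. Its expectation is at most $2/(d-\dim S)\le4/d$.

**Estimates under the isotropic rule.** Put $\mathbf N=(\mathbf N_h+\mathbf N_a)/2$. Given acceptance and $\|\mathbf N\|=\varrho$, this vector is uniform on a sphere. Let $\hat{\mathbf u}$ be the unit vector along $P_{S^\perp}\mathbf u_k$. Let $\mathbf N'$ be the projection of $\mathbf N$ onto $(S+\mathbb R\hat{\mathbf u})^\perp$, a space of dimension $d'\ge d/2+2$. By (9) and $|\chi a_k|\le2$, the gain is at most

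$$
\frac{\langle\hat{\mathbf u},\widehat{\mathbf G}\rangle^2}{\|P_{S^\perp}\widehat{\mathbf G}\|^2}
\le\frac{8\alpha^2+2\langle\hat{\mathbf u},\mathbf N\rangle^2}{\|\mathbf N'\|^2}.
$$

Writing $\mathbf N/\varrho$ as a normalized Gaussian vector gives

$$
\mathbb E\frac{\varrho^2}{\|\mathbf N'\|^2}=\frac{d-2}{d'-2}\le2,\qquad
\mathbb E\frac{\langle\hat{\mathbf u},\mathbf N\rangle^2}{\|\mathbf N'\|^2}=\frac1{d'-2}\le\frac2d .
$$

The gain is also at most $1$. By Lemma 1, $\varrho\ge\sigma_\eta/8$ except with conditional probability $4/d$. The expected gain of the estimate is therefore at most

$$
p_\eta\min\Big\{1,\frac{C\epsilon^2}{\sigma_\eta^2}\Big\}+\frac8d
\le\frac{Cp_\eta\epsilon^2}{\epsilon^2+\sigma_\eta^2}+\frac8d
\le C\Lambda+\frac8d. \tag{13}
$$

### C.4 Proof of the claim for Theorems 1 and 2

There are at most $T+K$ insertions of models and at most $T$ insertions of estimates. Each insertion increases $\Phi$ by its gain plus $1/d$. By C.3, the expected sum of all increases is at most

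$$
CT(\Lambda+1/d)+3K/d .
$$

Reaching stage $K$ requires this sum to exceed $\theta(K-1)$. For small $c$ and large $d$, Markov's inequality bounds the probability of that event by $\tau/2$.

At most $d$ models are answered in each stage. Condition on $\mathbf u_1,\ldots,\mathbf u_k$ and on the experiment through stage $k$. Each $\mathbf u_j$ with $j>k$ is then a uniform unit vector in a space of dimension $d-k\ge d/2$. Consider the event that some model with $\|\mathbf x\|<R$, answered in some stage $k$, has $|y_j|\ge1$ for some $j>k$. By (3), its probability is at most

$$
2K^2d\,e^{-d/(4R^2)}\le\tau/2,
$$

where we used $R^2\asymp K$ and (1).

Outside these two events, (12) and Lemma 3 apply to every model. By induction on the rounds, the experiment coincides with the real game played with the same randomness. Every model has $\|\mathbf x\|\ge R$ or $|y_K|<1$, so Lemma 2 gives $\|\nabla F\|\ge1-2\tau$. This holds with probability at least $1-\tau$ for a random frame, and hence for some fixed frame. ∎

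### C.5 Proof of the claim for Theorem 3

The assumptions of either part imply $T\le cK/(\Lambda+1/d)$, after adjusting constants. Fix any frame. Let $E_j$ be the span of $\mathbf u_1,\ldots,\mathbf u_{j-1}$ and the $2T$ vectors $\mathbf N_h,\boldsymbol\Theta$ of all rounds. These vectors have independent uniform directions, so $\mathbb E\|P_{E_j}\mathbf u_j\|^2\le4T/d$. Since $d\ge CK^2T$, Markov's inequality and a union bound show that, with probability at least $1-\tau/2$,

$$
\|P_{E_j}\mathbf u_j\|^2\le\min\{R^{-2},\theta/2\}\quad\text{for all }j. \tag{14}
$$

Modify the experiment as follows. In stage $k$, let $S$ be the span of $\mathbf u_1,\ldots,\mathbf u_{k-1}$ and *all* estimates accepted so far. Advance the stage whenever $\|P_S\mathbf u_k\|^2>\theta$. The models of a span DC already lie in $S$, so they need no insertion, and (12) still holds. Also, $\dim S\le K+T\le d/2-3$.

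By (9) and induction, $S\subseteq E_k$ when stage $k$ begins, and $S\subseteq E_{k+1}$ throughout that stage. Under (14), every model with $\|\mathbf x\|<R$ answered in stage $k$ thus has $|y_j|<1$ for all $j>k$. Moreover, completing a stage requires total gain at least $\theta/2$.

The two bounds for estimates in C.3 remain valid, since they use only fresh noise. The expected total gain is at most $CT(\Lambda+1/d)$. So the probability that (14) holds and stage $K$ is reached is at most $\tau/2$. We conclude as in C.4. ∎

## Appendix D: Proof of Theorems 4 and 5

**Lemma 4.** *Use the utility (2), with $d\ge\max\{196,\kappa^{-2}\}$, and put $\gamma=1/(\kappa\eta)$. Then:*

1. *$e^{-13-81\gamma^2}\le p_\eta\le e^{1-(\gamma/216)^2}$;*
2. *each $Z_\eta$ is constant, and $z_*^2\ge(3-28/\sqrt d)\Delta^2$;*
3. *at $\eta=2$, every tie-breaking rule has bias of norm at most $(\sqrt3/2+C_\kappa/\sqrt d)\Delta$, where $C_\kappa$ depends only on $\kappa$.*

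*Proof.* Take $\Delta=1$. For a strategy with acceptance probability $p$, put $M=4\,\mathsf{MSE}$ and $I=1+\ln(1/p)$. The adversary maximizes

$$
J=\lambda^{-1}\ln(M/\eta^2)+\ln p .
$$

Let $\xi=\langle\mathbf N_h,\mathbf N_a\rangle/\|\mathbf N_a\|$ and $\omega=1-\|\mathbf N_h\|^2$. Both $\xi_+^2$ and $\omega$ exceed $y$ with probability at most $e^{-dy/2}$. Integrating $\min\{1,e^{-dy/2}/p\}$ gives

$$
\mathbb E[\xi_+^2\mid\mathcal A]\le2I/d,\qquad\mathbb E[\omega\mid\mathcal A]\le2I/d. \tag{15}
$$

For a best response, Lemma 1 shows that on $\mathcal A$,

$$
\|\mathbf N_a+\mathbf N_h\|^2=\|\mathbf N_a-\mathbf N_h\|^2+4\|\mathbf N_a\|\xi\le\eta^2+6\eta\,\xi_+ .
$$

With (15), this gives $J\le9\gamma\sqrt I-I+1$.

We compare this with a family of fixed radii. Let $1\le\nu\le\sqrt d/14$ and $y=\nu/\sqrt d$. Let $z$ be the positive root of $z^2-2zy+1=\eta^2$, so that $z\ge3\eta/4$. The radius $z$ is accepted whenever $\xi\ge y$. The density of $\xi$ at $x$ is $c_d(1-x^2)^{(d-1)/2}$, where $c_d\ge\sqrt{(d-1)/(2\pi)}\ge\sqrt d/4$. Integrating over $[y,2y]$ shows that this radius has

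$$
p\ge\tfrac14(1-4y^2)^{d/2}\ge\tfrac14e^{-4\nu^2}\ge e^{-6\nu^2}.
$$

It also has

$$
M\overset{(a)}\ge\eta^2+4zy-2\,\mathbb E[\omega\mid\mathcal A]\overset{(b)}\ge\eta^2+3\eta y-28y^2\ge\eta^2+2\eta y,
$$

where (a) is the parallelogram law on $\mathcal A$, and (b) uses (15). Hence this radius has $J\ge\gamma\nu-6\nu^2$. The best response therefore satisfies

$$
\gamma\nu-6\nu^2\le J\le9\gamma\sqrt I-I+1\qquad(1\le\nu\le\sqrt d/14). \tag{16}
$$

**Part 1.** Taking $\nu=1$ gives $I\le7+9\gamma\sqrt I$, and so $I\le14+81\gamma^2$. If $\gamma\ge12$, take $\nu=\gamma/12$, which is allowed because $\gamma\le\sqrt d/2$. Then $\gamma^2/24\le9\gamma\sqrt I$, so $I\ge(\gamma/216)^2$. For $\gamma<12$, this last bound follows from $I\ge1$.

**Part 2.** Let $p(z)$ and $M(z)$ be the values for the fixed radius $z$, and let $U$ be the optimal value of $Mp^\lambda$. Each radius satisfies $p(z)M(z)\le Up(z)^{1-\lambda}$, where the left side is zero if $p(z)=0$. Since $0<\lambda<1$, Jensen's inequality gives

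$$
Up_\eta^{1-\lambda}=\mathbb E[p(Z_\eta)M(Z_\eta)]\le U\,\mathbb E[p(Z_\eta)^{1-\lambda}]\le Up_\eta^{1-\lambda}.
$$

Equality forces $p(Z_\eta)$ to be constant. The function $p(z)$ is strictly decreasing on $[\eta-1,\eta+1]$, so $Z_\eta$ equals a constant $z$.

If $z^2\ge\eta^2-1$, then $z^2\ge3$. Otherwise, $\xi\ge0$ implies acceptance. Then $p_\eta\ge1/2$ and $\mathbb E[\xi\mid\mathcal A]\le\mathbb E|\xi|\le1/\sqrt d$, so

$$
M\le z^2+1+2z/\sqrt d\le z^2+1+\eta^2/\sqrt d .
$$

On the other hand, (16) gives $J\ge-6$, so $M\ge\eta^2e^{-6\lambda}\ge\eta^2(1-6/\sqrt d)$. Hence $z^2\ge\eta^2(1-7/\sqrt d)-1\ge3-28/\sqrt d$.

**Part 3.** At $\eta=2$, acceptance means $z^2\le3+\omega+2z\xi$. By (15) and $z\le3$,

$$
z^2\le3+2I/d+6\sqrt{2I/d}.
$$

Symmetry about the axis $\mathbf N_a$ gives $\mathbb E[\mathbf N_h\mid\mathbf N_a,\mathcal A]=\mathbb E[\xi\mid\mathcal A]\,\mathbf N_a/z$. So the bias has norm at most $(z+\sqrt{2I/d})/2$. Part 1 bounds $I$ in terms of $\kappa$ alone. ∎

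**Proof of Theorem 4.** Condition (1) lets us take $d$ as large as needed in terms of $\kappa$ and $\delta$.

If $\epsilon\le(1-\delta)\sqrt3\Delta/2$, part 2 of Lemma 4 gives $\epsilon\le(1-\delta/2)z_*/2$. Theorem 1 then applies.

If $\epsilon\ge(1+\delta)\sqrt3\Delta/2$, run SGD with $\eta=2$. Part 3 lets us take $\beta=\epsilon/(1+\delta/3)$ in (5), and Lemma 1 gives $\sigma_2\le3\epsilon$. Choose $\ell b$ to be a sufficiently small constant depending on $\delta$. Then $CK_\epsilon/p_2$ rounds suffice, and part 1 bounds $1/p_2$ in terms of $\kappa$. The matching lower bound follows from Theorem 2, since $T_{\rm all}\ge T_{\rm unb}$ and $V_\epsilon\ge\epsilon^2$. ∎

**Proof of Theorem 5.** By Lemmas 1 and 4, every $\eta$ satisfies

$$
\frac{\sigma_\eta^2}{p_\eta}\ge\frac{\eta^2\Delta^2}{128e}\Big(\frac{\gamma}{216}\Big)^2=\frac{c\Delta^2}{\kappa^2}.
$$

At $\eta=2/\kappa$, we have $p_\eta\ge e^{-34}$ and $\epsilon^2+\sigma_\eta^2\le5\Delta^2/\kappa^2$. With (4), this proves part 1.

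For part 2, let $L(\mathbf w)=\varphi(w_1)$. Take $\varphi'=-2\epsilon$ up to $w_1=D/(4\epsilon)$. Beyond that point, let $\varphi'$ increase with slope $\ell$ until it reaches zero, and then stay there. This loss is $\ell$-smooth, with initial gap $D/2+2\epsilon^2/\ell\le D$.

Everywhere, $c_{\mathsf V}\|\nabla L\|^2\le4c_{\mathsf V}\epsilon^2\le\Delta^2/32\le\sigma_2^2$. So VISTA always chooses $\eta=2$. Let $n$ be the number of accepted rounds among the first $T$, so that $\mathbb En=p_2T$.

The gradients move the first coordinate by at most $2\epsilon\sum_{j\le n}b_0/\sqrt j\le4\epsilon b_0\sqrt n$. The noise contributes a martingale whose second moment is at most $b_0^2(\sigma_2^2/d)p_2T\le4\epsilon^2b_0^2p_2T$. Since $b_0\le1/\ell$, the first coordinate $W_1$ of the model after $T$ rounds satisfies

$$
\Pr\Big(W_1>\frac D{4\epsilon}\Big)\le\frac{4\epsilon}{D}\cdot\frac{6\epsilon\sqrt{p_2T}}{\ell}=\frac{24\sqrt{p_2T}}{K_\epsilon}.
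$$

For every $T\le K_\epsilon^2/(48^2p_2)$, the expected squared gradient norm is therefore at least $2\epsilon^2$. Finally, $K_\epsilon^2\ge\ell D\Delta^2/\epsilon^4$, and Lemma 4 gives $1/p_2\ge c\,e^{c/\kappa^2}$. ∎
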